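# An optimal-order extended finite element method for the wave equation in domains with a running crack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an extended finite element method (XFEM) for the scalar wave equation in a planar domain with a growing straight edge crack. The mesh is fixed and fits neither the crack nor the boundary. The boundary is smooth up to right-angled corners, and the crack meets it perpendicularly. For smooth interior loads starting from rest and smooth subsonic tip motions, elements of any degree $k$ give errors $O((h+\tau)^k)$ in the energy norm and, in a speed-weighted $L^2$ norm, for the stress intensity factor. No relation between the mesh size $h$ and the time step $\tau$ is needed. We then let the tip obey a smooth subsonic growth law. With a suitably filtered stress intensity factor, the computed tip position and speed converge with order greater than $k$. The field converges with order $k$ once the two tips are aligned.

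## 1. Introduction

We study the antiplane model of dynamic fracture,
$$
\begin{cases}
\Box y:=y_{tt}-\Delta y=f&\text{in }\Omega_{s(t)},\quad 0<t<T,\\
\partial_n y=0&\text{on }\partial\Omega\text{ and on both crack faces},\\
y=y_t=0&\text{at }t=0,
\end{cases}\tag{1.1}
$$
where $\Omega\subset\mathbb R^2$ and $\Omega_\sigma:=\Omega\setminus([0,\sigma]\times\{0\})$. The tip position $s$ is either prescribed or determined by a growth law
$$
\dot s=\Phi(s,K),\qquad s(0)=s_0. \tag{1.2}
$$
Here $K$ is the stress intensity factor of $y$, normalized as in (2.7).

For stationary cracks, the XFEM of Belytschko, Black, Moës and Dolbow [1, 15] has optimal error estimates, due to Nicaise, Renard and Chahine [16]. Wang, Yang and Xie [19] carried these over to optimal control of the Poisson equation. They point to time-dependent problems as the setting where fitted meshes are especially costly, but their analysis is stationary.

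Several XFEMs have been proposed for running cracks. Réthoré, Gravouil and Combescure [18] obtained stability by retaining earlier enrichments, and Menouillard et al. [14] used enrichments that travel with the tip. Error estimates exist for parabolic problems with moving interfaces or overlapping meshes [12, 13], where there is no tip singularity. For (1.1), Dal Maso and Larsen [5] proved weak subsequential convergence of a time discretization. To our knowledge, no convergence rate has been proved for a fixed-mesh method with a running tip, even when $s$ is prescribed.

There are two obstacles. First, at distance $r$ from the tip, $y_t\sim r^{-1/2}$ is not in $H^1$, and $y_{tt}\sim r^{-3/2}$ is not in $L^2$. The usual argument by elliptic projection therefore fails. Second, the tip absorbs energy, and a method that converges in the energy norm must reproduce this loss.

In this paper we enrich the displacement *increments* by $(k+1)^2$ travelling singular functions and test with their time derivatives. The scheme then dissipates exactly the energy flux into the tip of the discrete solution. We prove two results.

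- For a prescribed smooth, growing, subsonic motion, the method converges with the optimal order $k$ (Theorem 3.1).
- For smooth $\Phi$ with $0\le\Phi\le c_*<1$, an explicit filtered coupling with (1.2) retains this order after alignment of the tips (Theorem 4.1).

We borrow several ideas. Testing with time derivatives and using an exponential weight come from Hughes and Hulbert [10] and French [7]. The retention of old enrichments comes from [18], and extraction by a dual singular function from [2]. Changes of variables that fix the tip, the leading singular term and the energy balance appear in [3, 6, 17]. For the coupled problem we use Kostrov's formula [11].

Section 2 establishes the regularity of the solution. Section 3 defines and analyzes the XFEM. Section 4 treats the growth law, and Section 5 summarizes the algorithm.

## 2. Preliminary

### 2.1. Setting and singular functions

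Let $\Omega$ be a bounded domain whose boundary is $C^\infty$ except for finitely many convex right-angled corners with straight sides. We assume that $\Omega\cap\{x_2=0\}=(0,\ell)\times\{0\}$, and that $\Omega$ coincides with $\{x_1>0\}$ near the origin. An edge-cracked rectangle is an example.

Fix $k\ge1$, $0<s_0<s_1<\ell$ and $0<c_*<1$. A *motion* is a function $s\in C^\infty([0,T];[s_0,s_1])$ with $|\dot s|\le c_*$. It is *growing* if $\dot s\ge0$.

Put $P=[s_0,s_1]\times\{0\}$. Choose an open rectangle $\mathcal R\supset P$, symmetric about the $x_1$-axis, with $\overline{\mathcal R}\subset\Omega$. Let $\chi\in C_c^\infty(\mathcal R)$ be even in $x_2$ and equal to $1$ within distance $d>0$ of $P$. A *load* is a function $f\in C^\infty(\mathbb R^3)$ that vanishes for $t\le0$ and for $x$ outside a fixed compact set $\Omega'$, where $\overline{\mathcal R}\subset\Omega'\subset\Omega$.

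Derivatives on $\Omega$ are taken off the axis. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, $\|\cdot\|_j$ for the norm of $H^j(\Omega\setminus\{x_2=0\})$, and
$$\|v\|_E^2=\|v_t\|_0^2+\|\nabla v\|_0^2 .$$
Let $H=\operatorname{sign}x_2$. Let $\omega\in C^\infty(\mathbb R)$ equal $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. The space $\mathcal H^m$ consists of the functions
$$w=w_0+Hw_1,\qquad w_0,w_1\in\bigcap_{i=0}^mC^i([0,T];H^{m-i}(\mathbb R^2)),\qquad w_1=0\ \text{ for }x_1>s(t).$$
It is normed through $w_0$ and $w_1$.

Throughout, $M$ is a sufficiently large integer depending only on $k$. Constants in $\lesssim$ depend on the objects fixed above, on the shape regularity of the mesh, and on a bound $\Lambda$ for $\|s\|_{C^M}$. The estimates of Sections 2 and 3 hold with the same constants on every shorter interval $[0,T']$, with all norms taken there.

Set
$$\beta=\sqrt{1-\dot s^2},\qquad \xi=(x_1-s)/\beta,\qquad z=\xi+ix_2=\rho e^{i\theta},\quad|\theta|<\pi,$$
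so that $\rho$ is comparable to $r$. For $m\in\mathbb Z$ and $l\ge0$ define
$$Z_{ml}=\operatorname{Im}\big(z^{m-l+1/2}\bar z^{\,l}\big)=\rho^{m+1/2}\sin\big((m-2l+\tfrac12)\theta\big).$$
These functions satisfy the Neumann condition on the crack faces. The enrichment functions are
$$S_{ml}=\chi Z_{ml},\qquad 0\le m\le k,\quad 0\le l\le 2m. \tag{2.1}$$

In the coordinates $(\xi,x_2,t)$, put $b_0=\dot s/\beta$, $b_1=\dot\beta/\beta$ and $D=\partial_t-b_1\xi\partial_\xi$. Then
$$\Box=-\Delta_z-(D\,b_0\partial_\xi+b_0\partial_\xi D)+D^2,\qquad \Delta_z=\partial_\xi^2+\partial_2^2 .\tag{2.2}$$
Let $\mathcal Z_m^l$ be the span of $Z_{m0},\dots,Z_{ml}$ with coefficients in $C^\infty[0,T]$. Direct differentiation gives
$$\partial_\xi\mathcal Z_m^l\subset\mathcal Z_{m-1}^l,\qquad D\mathcal Z_m^l\subset\mathcal Z_m^{l+1},\qquad \Delta_zZ_{ml}=4l(m-l+\tfrac12)Z_{m-2,l-1},\tag{2.3}$$
where the last expression is zero for $l=0$. In particular, for a scalar function $\kappa(t)$,
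$$|\Box(\kappa S_{ml})|\lesssim(|\kappa|+|\dot\kappa|+|\ddot\kappa|)\,r^{-1/2},\tag{2.4}$$
and the right-hand side is square integrable.

We also need a map that fixes the tip. Let $0\le\psi\le1$ be smooth, equal to $1$ within distance $d/4$ of $P$, and zero beyond distance $d/2$. Let $0\le\psi_0\le 1$ be smooth, supported in the disc of radius $\varepsilon<d/4$ about $(s_0,0)$, and equal to $1$ on the concentric disc of radius $\varepsilon/2$. Define $\Psi(t)$ as the flow of $(x_1-s_0)\psi_0e_1$ for time $\log\beta(t)$, followed by the flow of $\psi e_1$ for time $s(t)-s_0$.

The map $\Psi(t)$ preserves $x_2$. It sends $\Omega_{s_0}$ onto $\Omega_{s(t)}$, and $\{x_1\le s_0\}$ into $\{x_1\le s(t)\}$. Near the tip, $z\circ\Psi=x_1-s_0+ix_2$. We fix $\varepsilon=\varepsilon(\Lambda)$ so that
$$|\dot\Psi|\le c_*+\varepsilon|b_1|\le(1+c_*)/2<1.$$

### 2.2. Regularity

Let $B_R$ denote the disc $|z|<R$ slit along the negative real axis. We use the following classical result.

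**Lemma 2.1.** *Let $j\ge0$. Suppose that $w\in H^1(B_R)$ satisfies the homogeneous Neumann condition on both faces and that $\Delta w\in H^j(B_R)$. Then $w=\sum_{m=0}^jc_mZ_{m0}+w'$ on $B_{R/2}$, where*
$$\sum_m|c_m|+\|w'\|_{H^{j+2}(B_{R/2})}\le C_{j,R}\big(\|w\|_{H^1(B_R)}+\|\Delta w\|_{H^j(B_R)}\big).$$

Indeed, the even part of $w$ solves a Neumann problem in a half-disc. The odd part solves the mixed Dirichlet–Neumann problem there, whose singular exponents are $m+\frac12$; see [9, Chapter 5].

**Theorem 2.1.** *For every motion $s$ and load $f$, problem (1.1) has a solution that, away from the tip, is smooth up to $\partial\Omega$ and up to each crack face. It has the form*
$$y=y^r+y^s,\qquad y^s=\sum_{m,l}\kappa_{ml}(t)S_{ml},\qquad \|y^r\|_{\mathcal H^{k+2}}+\sum_{m,l}\|\kappa_{ml}\|_{C^{k+2}}\lesssim\|f\|_{C^M}.\tag{2.5}$$
*The $\kappa_{ml}$ are smooth, and all components vanish at $t=0$ together with their time derivatives.*

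*If $s'$ is another motion with $\|s'\|_{C^M}\le\Lambda$, with associated $y'$ and $\Psi'$, then*
$$\|y\circ\Psi-y'\circ\Psi'\|_{C^1([0,t];H^1(\Omega_{s_0}))}+\|y-y'\|_{C^4(\operatorname{supp}\nabla\chi\times[0,t])}\lesssim\|s-s'\|_{C^M[0,t]}\|f\|_{C^M}.\tag{2.6}$$
*The $C^4$ norm is taken on each side of the axis.*

*Proof.* **Step 1: regularity in time.** Put $V=H^1(\Omega_{s_0})$, $J=\det\nabla\Psi$, $b=(\nabla\Psi)^{-1}\dot\Psi$, and
$$A=J(\nabla\Psi)^{-1}(I-\dot\Psi\otimes\dot\Psi)(\nabla\Psi)^{-T}.$$
The matrix $A$ is uniformly positive definite. For $\hat y=y\circ\Psi$ and $g=J\,f\circ\Psi$, problem (1.1) becomes
$$(J\hat y_{tt},\varphi)+c(\hat y_t,\varphi)+(A\nabla\hat y,\nabla\varphi)+(J_t\hat y_t-(Jb)_t\cdot\nabla\hat y,\varphi)=\langle g,\varphi\rangle\qquad\forall\varphi\in V.$$
Here $c(w,\varphi)=(Jw,b\cdot\nabla\varphi)-(Jb\cdot\nabla w,\varphi)$ is skew-symmetric. The field $b$ is horizontal and compactly supported. Integration by parts in $x_1$ therefore gives $|c(w,\varphi)|\lesssim\|w\|_1\|\varphi\|_0$, and likewise for the time derivatives of $c$.

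Take Faedo–Galerkin approximations in a fixed basis of $V$. All their time derivatives vanish at $t=0$. Differentiate the equation $j$ times and test with $\hat y^{(j+1)}=\partial_t^{j+1}\hat y$. The leading $c$-term vanishes. Integrate by parts in time in the source term and in the terms $(A^{(i)}\nabla\hat y^{(j-i)},\nabla\hat y^{(j+1)})$ with $i\ge1$. Induction on $j$ and Gronwall's lemma give
$$\|\hat y\|_{C^j([0,t];V)}+\|\hat y\|_{C^{j+1}([0,t];L^2)}\le C_j\|g\|_{C^{j+1}([0,t];V^*)},$$
where $C_j$ involves finitely many derivatives of $s$. In the limit we obtain a solution $\hat y\in C^\infty([0,T];V)$.

Elliptic regularity now gives smoothness away from the tip. At the corners and at the crack mouth we use even reflection, since $f=0$ and $\Psi=\mathrm{id}$ there.

**Step 2: expansion at the tip.** We show by induction on $j\ge-1$ that, on a slit disc $B$ which may shrink at each step,
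$$\hat y\in\sum_{0\le m\le j}\mathcal Z_m^{2m}+C^\infty([0,T];H^{j+2}(B)).$$
Step 1 is the case $j=-1$.

Suppose that $\hat y=Y+w$, with $Y\in\sum_{m<j}\mathcal Z_m^{2m}$ and $w\in C^\infty([0,T];H^{j+1}(B))$. A nonzero element of $\mathcal Z_m^l$ belongs to $H^i(B)$, $i\ge 0$, exactly when $m\ge i-1$. If $j\ge1$, then $\Box Y=f-\Box w$ lies in $H^{j-1}$, so its terms with $m<j-2$ cancel. By (2.2) and (2.3), its term with $m=j-2$ is some $Y'\in\mathcal Z_{j-2}^{2j-1}$. For $j=0$ put $Y'=0$.

Moving all terms with at most one space derivative of $w$ to the right, we obtain
$$(a\partial_\xi^2+\partial_2^2)w=Y'+G,\qquad a=1-2b_0b_1\xi-b_1^2\xi^2>0,\qquad G\in C^\infty([0,T];H^j(B)).$$
Note that $\rho\nabla^j(Y'+G)\in L^2$. The function $\partial_\xi^jw$ is in $H^1$ and satisfies the Neumann condition away from the tip. Summing the local $H^2$ estimates over dyadic annuli gives $\rho\nabla^2\partial_\xi^jw\in L^2$. The equation controls the remaining derivatives, so $\rho\nabla^{j+2}w\in L^2$. Differentiating the equation in $t$ gives the same for all time derivatives of $w$.

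Since $a-1=O(\rho)$, it follows that $\Delta_zw-Y'\in C^\infty([0,T];H^j(B))$. By (2.3), $Y'=\Delta_zY''$ for some $Y''\in\mathcal Z_j^{2j}$. Apply Lemma 2.1 to $w-Y''$. Its decomposition is given by bounded linear maps, so it is smooth in $t$. This completes the induction.

Taking $j=k$ defines the $\kappa_{ml}$ and gives $y^r\circ\Psi\in C^\infty([0,T];H^{k+2}(\Omega_{s_0}))$.

**Step 3: splitting the remainder.** Every $w\in H^m(\Omega_{s_0})$ can be written, linearly and boundedly, as $w_0+Hw_1$, where $w_0,w_1\in H^m(\mathbb R^2)$ and $w_1=0$ for $x_1>s_0$.

To see this, use a partition of unity. Away from the tip, extend $w$ from each side. Near the tip, first extend $w|_{\{x_1>s_0\}}$ to $\bar w\in H^m(\mathbb R^2)$. Then extend $w-\bar w$ from the upper and lower half-planes by higher-order reflection in $x_2$, obtaining $w^+$ and $w^-$. Both vanish for $x_1>s_0$, and
$$w=\bar w+\tfrac12(w^++w^-)+\tfrac12H(w^+-w^-).$$
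Composition with $\Psi^{-1}$ now gives (2.5).

**Step 4: dependence on the motion.** The difference $\hat y-\hat y'$ solves the equation of Step 1 with a source bounded by the right-hand side of (2.6), in any fixed $C^j([0,t];V^*)$ norm once $M$ is large. This bounds its time derivatives in $V$. Near $\operatorname{supp}\nabla\chi$ we have $\Psi=\Psi'=\mathrm{id}$ and $\Delta(y-y')=(y-y')_{tt}$. Local elliptic regularity then gives the $C^4$ bound. ∎

Write $\kappa=\kappa_{00}$, and define
$$K=\Big(\frac{1+\dot s}{1-\dot s}\Big)^{1/4}\kappa,\qquad W=\frac1{\pi\beta}\Big(\frac{1+\dot s}{1-\dot s}\Big)^{1/4}\chi\,\rho^{-1/2}\sin\frac\theta2 .\tag{2.7}$$

**Lemma 2.2.** *Let $w$ be either a solution as in Theorem 2.1 or a sum $\sum\kappa_{ml}S_{ml}$ with smooth coefficients. Let $\varphi$ be continuous in time for $\|\cdot\|_1$ and $C^1$ in time for $\|\cdot\|_0$, with $\varphi(t)\in H^1(\Omega_{s(t)})$. Then*
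$$\frac d{dt}(w_t,\varphi)=(\Box w,\varphi)+(w_t,\varphi_t)-(\nabla w,\nabla\varphi),\tag{2.8}$$
$$\frac12\frac d{dt}\|w\|_E^2+\frac\pi4\dot s\kappa^2=(\Box w,w_t).\tag{2.9}$$
*Moreover, for every $\phi\in C^\infty[0,T]$ vanishing near $T$, the solution satisfies*
$$\int_0^T\phi K\,dt=\int_0^T\!\!\int_\Omega\big(f\phi W-y\,\Box(\phi W)\big)\,dx\,dt.\tag{2.10}$$

*Proof.* Near the tip,
$$\nabla w=\kappa\nabla Z_{00}+O(1),\qquad w_t=-\dot s\kappa\,\partial_1Z_{00}+O(1).$$
Identity (2.8) holds with $\omega(r/\epsilon)\varphi$ in place of $\varphi$. The terms containing derivatives of the cut-off are bounded by
$$C\epsilon^{-3/2}\int_{r<3\epsilon}|\varphi|\le C\epsilon^{1/6}\|\varphi\|_{L^6(\mathcal R)},$$
which tends to zero.

For (2.9), remove the moving disc $r<\epsilon$, with outer normal $n$. The energy flux into it is
$$\oint\Big(w_t\partial_nw+\tfrac12(w_t^2+|\nabla w|^2)\,\dot s\,n_1\Big)=\frac{\dot s}2\operatorname{Im}\oint(\partial_2w+i\partial_\xi w)^2dz+o(1).$$
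The leading part of the last integrand is $\kappa^2/(4z)$, so the limit is $\frac\pi4\dot s\kappa^2$.

In (2.10), equation (2.2) gives $\Box(\phi W)=O(r^{-3/2})$, which is integrable. Since $W$ is odd in $x_2$, we may replace $y$ and $f$ on $\mathcal R$ by their odd parts. Then $y=\kappa Z_{00}+O(r)$. Apply Green's formula outside $\rho<\epsilon$, using (2.2) and $dx=\beta\,d\xi\,dx_2$. Only $\Delta_z$ leaves a boundary term in the limit, namely
$$\int_0^T\phi\,\beta\oint(W\partial_\rho y-y\,\partial_\rho W)\,dt\longrightarrow\int_0^T\phi K\,dt .\qquad∎$$

**Remark 2.1.** For growing motions, (2.9) shows that the solution of Theorem 2.1 is unique in its class. We call it *the* solution. Its energy release rate is $\frac\pi4\kappa^2$. Approximations that satisfy the energy balance without this term cannot converge in the norm of Theorem 3.1 below, unless $\dot s\kappa\equiv0$.

## 3. XFEM for a prescribed crack motion

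### 3.1. Formulation of the XFEM

In this section $s$ is growing. Let $\mathcal T_h$ be a shape-regular triangulation of a polygon containing $\overline\Omega$, and let $P_h$ be the continuous finite element space of degree $k$. Let $0=t_0<\dots<t_N=T$ and $I_n=(t_{n-1},t_n)$. Put
$$\tau=\max_n|I_n|,\qquad \delta=h+\tau\le1.$$
The Heaviside-enriched space on $I_n$ is
$$U_n=\{(v_0+Hv_1)|_\Omega:\ v_0,v_1\in P_h,\ v_1=0\text{ on all closed elements meeting }[s(t_{n-1}),\ell]\times\{0\}\}.$$
It is contained in $H^1(\Omega_{s(t)})$ for $t\ge t_{n-1}$.

Let $X_h$ consist of the functions $v$ that are continuous in time, vanish at $t=0$, and on each $I_n$ carry a decomposition
$$v=v^r+v^s,\qquad v^r_t\in\mathbb P_k(I_n;U_n),\qquad v^s=\sum_{m,l}\kappa_{ml}S_{ml},\quad\kappa_{ml}\in\mathbb P_{k+1}(I_n).$$
We write $\kappa(v)=\kappa_{00}$.

Only the time derivative of $v^r$ has to be a finite element function. When a coefficient $\kappa_{ml}$ jumps at $t_i$, a multiple of the frozen function $S_{ml}(t_i)$ passes into $v^r$ and stays there. Hence $v(t)\in H^1(\Omega_{s(t)})$ for all $t$.

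For $w=w^r+w^s$ define
$$B_n(w,v)=\int_{I_n}e^{-t}\Big\{(w^r_{tt}+\Box w^s,v_t)+(\nabla w^r,\nabla v_t)\Big\}dt+e^{-t_{n-1}}\big([w_t]_{n-1},v_t(t_{n-1}^+)\big).$$
Here $[\,\cdot\,]_n$ is the jump at $t_n$, and $w_t(0^-)=0$. Since $v_t$ need not be in $H^1$, the gradient term is defined by
$$(\nabla w^r,\nabla v_t):=\frac d{dt}(\nabla w^r,\nabla v)-(\nabla w^r_t,\nabla v),\tag{3.1}$$
and the total derivative is integrated by parts on $I_n$. By (2.4), all resulting integrals converge absolutely.

The XFEM is to find $y_h\in X_h$ such that
$$B_n(y_h,v)=\int_{I_n}e^{-t}(f,v_t)\,dt\qquad\forall v\in X_h,\quad n=1,\dots,N.\tag{3.2}$$
We measure errors by
$$|||v|||^2=\max_n\|v(t_n^-)\|_E^2+\sum_{n<N}\|[v_t]_n\|_0^2+\int_0^T\big(\|v\|_E^2+\dot s\,\kappa(v)^2\big)\,dt .$$

**Lemma 3.1.** *For $v\in X_h$,*
$$2\sum_{i\le n}B_i(v,v)=e^{-t_n}\|v(t_n^-)\|_E^2+\sum_{i<n}e^{-t_i}\|[v_t]_i\|_0^2+\int_0^{t_n}e^{-t}\Big(\|v\|_E^2+\frac\pi2\dot s\,\kappa(v)^2\Big)dt.\tag{3.3}$$
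*Scheme (3.2) can be solved step by step and determines the function $y_h$ uniquely. Moreover $|||y_h|||\le C_T\|f\|_{L^2(\Omega\times(0,T))}$, where $C_T$ depends only on $T$.*

*Proof.* On each $I_n$,
$$\tfrac12\|v\|_E^2=\tfrac12\|v^r\|_E^2+\tfrac12\|v^s\|_E^2+(v^s_t,v^r_t)+(\nabla v^r,\nabla v^s).$$
Differentiate the second term by (2.9), the third by (2.8) with $\varphi=v^r_t$, and the fourth by (3.1). The terms $(\nabla v^s,\nabla v^r_t)$ cancel, leaving
$$\frac12\frac d{dt}\|v\|_E^2+\frac\pi4\dot s\,\kappa(v)^2=(v^r_{tt}+\Box v^s,v_t)+(\nabla v^r,\nabla v_t).$$
Multiply by $e^{-t}$, integrate and sum. Identity (3.3) follows from the continuity of $\nabla v$ in time and from
$$2([v_t],v_t^+)=\|v_t^+\|_0^2-\|v_t^-\|_0^2+\|[v_t]\|_0^2 .$$
The stability bound follows from (3.3) and the Cauchy–Schwarz inequality.

On $I_n$ we have $y_h=y_h(t_{n-1})+v-v(t_{n-1})$, where $v$ belongs to
$$V_n=\mathbb P_{k+1}(I_n;U_n)+\sum_{m,l}\mathbb P_{k+1}(I_n)S_{ml}.$$
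Both sides of (3.2) vanish for time-independent test functions. Thus (3.2) is a square system for the coefficients of $v$, with test space $V_n$. By (3.3), a null vector of its matrix, or of the transpose, represents a function with $v_t=0$. The right-hand side vanishes on such functions, and they do not change $y_h$. This gives existence and uniqueness. ∎

### 3.2. Error estimates of the XFEM

Let $I_h$ be the Clément operator onto $P_h$ [4]. For $w=w_0+Hw_1\in\mathcal H^m$ put
$$w_\delta=I_hw_0+HI_h(\omega_\delta w_1),\qquad \omega_\delta=\omega\big((s(t)-x_1)/\delta\big).$$

**Lemma 3.2.** *Let $2\le m\le k+2$. Then $w_\delta(t)\in U_n$ for $t\in\overline I_n$. For $j\in\{0,1\}$ and $i+j\le m$,*
$$\sup_t\|\partial_t^i(w-w_\delta)\|_j\lesssim\delta^{\min(m-i,\,k+1)-j}\|w\|_{\mathcal H^m}.$$

*Proof.* For $t\in\overline I_n$ we have $s(t)-2\delta\le s(t_{n-1})-2h$, and $\omega_\delta w_1$ vanishes for $x_1\ge s(t)-2\delta$. The first claim follows from the locality of $I_h$.

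A space-time derivative of $w_1$ of order $q$ lies in $H^{m-q}$ and vanishes for $x_1>s(t)$. By Poincaré's inequality in $x_1$, its $L^2$ norm on the strip $0<s(t)-x_1<3\delta$ is $O(\delta^{m-q})$. By Leibniz's rule, the derivatives of $(1-\omega_\delta)w_1$ of order $q\le m$ are also $O(\delta^{m-q})$ in $L^2$. It remains to apply the usual estimates for $I_h$, which commutes with $\partial_t$. ∎

**Theorem 3.1.** *For every growing motion $s$ and every load $f$,*
$$|||y-y_h|||\lesssim(h+\tau)^k\|f\|_{C^M}.\tag{3.4}$$
*The constant is independent of $\tau/h$ and of how the crack and $\partial\Omega$ cut the mesh.*

*Proof.* Normalize $\|f\|_{C^M}=1$. We first check consistency. Both $y^r$ and $y^r_t$ lie in $H^2(\Omega_{s(t)})$ and satisfy the Neumann condition. For $v\in X_h$, definition (3.1) therefore gives
$$(\nabla y^r,\nabla v_t)=-\frac d{dt}(\Delta y^r,v)+(\Delta y^r_t,v)=-(\Delta y^r,v_t).$$
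Hence $y$ satisfies (3.2).

Next we construct an approximant. Let $\Pi$ be continuous piecewise Lagrange interpolation of degree $k+1$ in time, and set
$$\tilde y=\Pi(y^r)_\delta+\sum_{m,l}(\Pi\kappa_{ml})S_{ml}\in X_h,\qquad\eta=y-\tilde y .$$
By Lemma 3.2 with $m=k+2$, the norms $\|\partial_t^{k+1}(y^r)_\delta\|_1$ and $\|\partial_t^{k+2}(y^r)_\delta\|_0$ are bounded. The same lemma, the estimates for $\Pi$, and (2.4) give
$$\sup_t\big(\|\eta^r\|_1+\|\eta^r_t\|_1+\|\eta^r_{tt}\|_0+\|\Box\eta^s\|_0\big)+\sum_n\|[\eta_t]_n\|_0+|||\eta|||\lesssim\delta^k.\tag{3.5}$$
For the sum, note that each $I_n$ contributes $O(|I_n|^{k+1})$ to the jumps at its ends.

Finally, let $v=y_h-\tilde y\in X_h$. By consistency, $B_i(v,v)=B_i(\eta,v)$. Both $\eta^r$ and $v$ are continuous in time, so the end terms coming from (3.1) telescope:
$$
\begin{aligned}
\sum_{i\le n}B_i(\eta,v)={}&\int_0^{t_n}e^{-t}\Big\{(\eta^r_{tt}+\Box\eta^s,v_t)+(\nabla(\eta^r-\eta^r_t),\nabla v)\Big\}dt\\
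&+e^{-t_n}(\nabla\eta^r,\nabla v)(t_n)+\sum_{i<n}e^{-t_i}([\eta_t]_i,v_t(t_i^+)).
\end{aligned}
$$
By (3.5), this is at most $C\delta^k|||v|||$. Taking the maximum over $n$ in (3.3) gives $|||v|||\lesssim\delta^k$, and (3.4) follows. ∎

For the coupled problem we need a slightly better rate in a weaker norm.

**Lemma 3.3.** *There is $\gamma=\gamma(k)\in(0,1)$ such that, under the assumptions of Theorem 3.1,*
$$\|y-y_h\|_{L^5(\mathcal R\times(0,T))}\lesssim\delta^{k+\gamma}\|f\|_{C^M}.$$

*Proof.* Normalize $\|f\|_{C^M}=1$ and put $u=y-y_h$. We may assume that $\delta$ is small.

Let $\varphi$ be continuous in time, with $\varphi(T)=0$ and $e^t\varphi\in\mathbb P_1(I_n;U_n)$ for all $n$. Test (3.2) with $v_t=e^t\varphi$ and $v^s=0$, sum over $n$, and use (2.8). This gives
$$\int_0^T\{(\nabla u,\nabla\varphi)-(u_t,\varphi_t)\}\,dt=0.\tag{3.6}$$

For $g\in C_c^\infty(\mathcal R\times(-1,T))$, let $p$ solve $\Box p=g$ with the Neumann conditions and zero data at $T$. Theorem 2.1 applies to $p$ after reversing time. Split
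$$e^tp=p'+p'',\qquad p'=(1-\omega(\rho/\delta))\,e^tp^s.$$
By homogeneity, and by Step 3 of the proof of Theorem 2.1,
$$\sup_t\big(\|p'\|_0+\|p'\|_E\big)\lesssim\delta^{1/2}\|g\|_{C^M},\qquad\|p''\|_{\mathcal H^2}\lesssim\delta^{-1/2}\|g\|_{C^M}.$$
Let $e^t\varphi$ be the piecewise linear time interpolant of $(p'')_\delta$. Lemma 3.2 with $m=2$ gives $\sup_t\|p-\varphi\|_E\lesssim\delta^{1/2}\|g\|_{C^M}$. By (2.8), (3.6) and (3.4),
$$\Big|\int_0^T(u,g)\,dt\Big|=\Big|\int_0^T\{(\nabla u,\nabla(p-\varphi))-(u_t,(p-\varphi)_t)\}\,dt\Big|\lesssim\delta^{k+1/2}\|g\|_{C^M}.$$

Extend $u$ by zero to negative times. Let $Q$ be one of the two boxes $(\mathcal R\cap\{\pm x_2>0\})\times(-1,T)$. Then
$$\|u\|_{L^6(Q)}\lesssim\|u\|_{H^1(Q)}\lesssim\delta^k.$$
Restrict $u$ to the points of $Q$ at distance more than $2\lambda$ from $\partial Q$, and let $g$ be its mollification at scale $\lambda$. Then $\|u-g\|_{L^2(Q)}\lesssim\lambda^{1/3}\delta^k$ and $\|g\|_{C^M}\lesssim\lambda^{-M-2}\|u\|_{L^2(Q)}$. Therefore
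$$\|u\|_{L^2(Q)}\lesssim\lambda^{1/3}\delta^k+\lambda^{-M-2}\delta^{k+1/2}.$$
Choose $\lambda=\delta^{1/(4M+8)}$ and interpolate between $L^2$ and $L^6$. ∎

## 4. Discrete crack growth problem

### 4.1. The growth law and its discretization

Assume that $\Phi\in C^\infty(\mathbb R^2)$ has bounded derivatives, that $0\le\Phi\le c_*$, and that $s_0+c_*T\le s_1$. The load $f$ is fixed, and constants may now depend on $f$ and $\Phi$. We write $y[s]$, $K[s]$, $W[s]$ and $\Psi[s]$ to show the dependence on the motion.

**Remark 4.1.** By (2.7), Griffith's criterion with toughness $\frac\pi4K_c^2$ reads
$$\dot s=\frac{(K^4-K_c^4)_+}{K^4+K_c^4};$$
compare [8]. Our $\Phi$ may agree with this law on any compact subset of $\{|K|>K_c\}$. The corner at $|K|=K_c$ must be rounded, and the speed must be capped below $1$.

The next lemma says that $K$ does not depend on the current speed, and depends on the past motion only after a delay. The formula and its derivation are Kostrov's [11]. We localize them to $\Omega$.

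**Lemma 4.1.** *For every growing motion there is $\mathcal K_s\in C^\infty([s_0,s_1]\times(-\infty,T])$, vanishing for $t\le0$, such that*
$$K[s](t)=\mathcal K_s(s(t),t).$$
*For two growing motions bounded by $\Lambda$ in $C^M[0,t]$,*
$$\sup_\sigma|\mathcal K_s(\sigma,t)-\mathcal K_{s'}(\sigma,t)|\lesssim\|s-s'\|_{C^M[0,t-d]},\tag{4.1}$$
*where the right-hand side means zero for $t\le d$.*

*Proof.* Let $w$ be the odd part of $\chi y$, restricted to $x_2>0$ and extended by zero outside $\mathcal R$ and for $t<0$. Then $\Box w=F$, where $F$ is the odd part of
$$\chi f-2\nabla\chi\cdot\nabla y-y\Delta\chi .$$
This source is smooth up to $x_2=0$.

On the axis, $w=0$ for $x_1>s(t)$. The traction $q=\partial_2w$ vanishes for $x_1<s(t)$, and ahead of the tip
$$q=\tfrac12\kappa\beta^{1/2}(x_1-s)^{-1/2}+O(1).$$
Let $w^D$ be the smooth solution of $\Box w^D=F$ in the half-plane with zero Dirichlet and initial data, and let $q^D$ be its traction. Set
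$$\mathcal K_s(\sigma,t)=\frac2\pi\int_0^\infty q^D(\sigma-\lambda,t-\lambda)\frac{d\lambda}{\sqrt\lambda}.$$

The even extension of $w-w^D$ solves the wave equation in the plane, with a line source of density $-2(q-q^D)$ on the axis. The tip contributes nothing, by the cut-off argument used for (2.8). Convolve with the fundamental solution and use characteristic coordinates on the axis. This gives
$$w(x_1,0,t)=-\frac1\pi\int_0^\infty Q(x_1+\mu,t-\mu)\frac{d\mu}{\sqrt\mu},\qquad Q(x_1,t)=\int_0^\infty(q-q^D)(x_1-\lambda,t-\lambda)\frac{d\lambda}{\sqrt\lambda}.$$

Ahead of the tip, $Q$ is bounded and continuous. If $x_1>s(t)$, then the whole ray $(x_1+\mu,t-\mu)$, $\mu\ge0$, lies ahead of the tip, where $w=0$. The Abel transform is injective, so $Q=0$ there.

Now let $x_1\downarrow s(t)$. The contribution of $q$ to $Q$ tends to
$$\frac\pi2\kappa\beta^{1/2}(1-\dot s)^{-1/2}=\frac\pi2K.$$
Thus $K=\mathcal K_s(s(t),t)$.

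The value $\mathcal K_s(\sigma,t)$ depends only on $F$ in the backward light cone of $(\sigma,0,t)$. The difference of the sources for $s$ and $s'$ is supported in $\operatorname{supp}\nabla\chi$, which this cone meets only at times $\le t-d$. Continue this difference past time $t-d$ by higher-order reflection, which changes nothing inside the cone. The standard half-plane estimate $\|w^D\|_{C^1}\lesssim\|F\|_{C^3}$ and (2.6) then give (4.1). ∎

**Lemma 4.2.** *Exactly one growing motion satisfies (1.2) with $K=K[s]$.*

*Proof.* Start from $s^{(0)}\equiv s_0$, and solve successively
$$\dot s^{(i+1)}=\Phi\big(s^{(i+1)},\mathcal K_{s^{(i)}}(s^{(i+1)},t)\big),\qquad s^{(i+1)}(0)=s_0.$$
Each iterate is a growing motion. By (4.1) and induction, $s^{(i+1)}=s^{(i)}$ for $t\le id$. The sequence therefore becomes constant. The same induction shows that two solutions coincide. ∎

To discretize (1.2), fix $\zeta\in C_c^\infty(1,2)$ with
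$$\int\zeta\,dt=1,\qquad \int t^j\zeta\,dt=0\quad(1\le j<L).$$
For a filter width $\nu\ge\tau$, put $\phi^t(t')=\nu^{-1}\zeta((t-t')/\nu)$. Guided by (2.10), we define $s_h$ by
$$\dot s_h=\Phi(s_h,K_h),\qquad s_h(0)=s_0,\tag{4.2}$$
$$K_h(t)=\int_0^T\!\!\int_\Omega\Big(f\,\phi^tW[s_h]-y_h\,\Box\big(\phi^tW[s_h]\big)\Big)\,dx\,dt'.\tag{4.3}$$
Here $y_h$ solves (3.2) for the motion $s_h$, and $\Box$ acts in $(x,t')$.

The value $K_h(t)$ uses only times before $t-\nu$. Hence (3.2), (4.2) and (4.3) determine $s_h$ and $y_h$ step by step. Derivatives in $t$ fall only on $\phi^t$, so $K_h$ is smooth and $s_h$ is a growing motion.

### 4.2. Error estimates

The exact and computed cracks have different lengths. We compare the fields through
$$\Theta=\Psi[s]\circ\Psi[s_h]^{-1},$$
which maps $\Omega_{s_h(t)}$ onto $\Omega_{s(t)}$. Both maps are built with $\Lambda=\|s\|_{C^M}+1$.

**Theorem 4.1.** *Under the assumptions of Section 4.1, let $(s,y,K)$ solve (1.1)–(1.2). There is $\vartheta_0\in(0,1)$, depending only on $k$ and $T/d$, with the following property. Fix $0<\vartheta\le\vartheta_0$ and a filter $\zeta$ with $L\ge(k+1)/\vartheta$, and take $\nu=(h+\tau)^\vartheta$. Then, for $h+\tau$ sufficiently small,*
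$$\|s-s_h\|_{C^1[0,T]}+\|K-K_h\|_{C[0,T]}+\|\Theta-\mathrm{id}\|_{C^1}\lesssim(h+\tau)^{k+\gamma/2},\tag{4.4}$$
$$\max_n\|(y\circ\Theta-y_h)(t_n^-)\|_E\lesssim(h+\tau)^k.\tag{4.5}$$
*Here $\gamma$ is the exponent of Lemma 3.3, and the constants may also depend on $\zeta$.*

*Proof.* Let
$$e_j(t)=\|s-s_h\|_{C^j[0,t]},\qquad\epsilon_0=\nu^{-3}\delta^{k+\gamma},$$
with $e_j(t)=0$ for $t\le0$. We assume that $e_M(t_n)\le1$ and estimate $e_M(t_{n+1})$, with constants independent of $n$.

Let $t\le t_{n+1}$, so that $\phi^t$ is supported before $t_n$. For a function $g$ extended by zero to negative times, write $\mathcal Fg(t)=\int\phi^tg\,dt'$. Split
$$K_h-K=\big(K_h-\mathcal FK[s_h]\big)+\mathcal F\big(K[s_h]-K\big)+(\mathcal FK-K).$$
We bound the derivatives of order $j\le M$ of each term. For $n=0$ the first two terms vanish.

By (2.10), the first term equals
$$\iint(y[s_h]-y_h)\,\Box(\phi^tW[s_h])\,dx\,dt'.$$
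By (2.2), $|\partial_t^j\Box(\phi^tW[s_h])|\lesssim\nu^{-j-3}r^{-3/2}$, and $r^{-3/2}\in L^{5/4}(\mathcal R)$. Lemma 3.3, applied to $s_h$ on $[0,t_n]$, gives the bound $C\nu^{-j}\epsilon_0$.

For the second term, Lemma 4.1 gives, for $t'\le t_n$,
$$|K[s_h](t')-K(t')|\le|(\mathcal K_{s_h}-\mathcal K_s)(s_h,t')|+|\mathcal K_s(s_h,t')-\mathcal K_s(s,t')|\lesssim e_M(t'-d)+e_0(t').$$

The third term and its derivatives are $O(\nu^L)$, since $K$ is smooth, and $\nu^L\le\epsilon_0$. Altogether,
$$\|K_h-K\|_{C^j[0,t]}\lesssim\nu^{-j}\big(\epsilon_0+e_0(t)+e_M(t-d)\big),\qquad j\le M.\tag{4.6}$$

Subtract (1.2) from (4.2). Estimate (4.6) with $j=0$ and Gronwall's lemma give
$$e_0(t)\lesssim\epsilon_0+e_M(t-d).$$
Differentiating the two equations repeatedly gives $e_M(t)\lesssim e_0(t)+\|K_h-K\|_{C^M[0,t]}$, as long as the last norm is at most $1$. Hence there is $C_1\ge1$ such that
$$e_M(t)+\|K_h-K\|_{C^M[0,t]}\le C_1\nu^{-M}\big(\epsilon_0+e_M(t-d)\big)\tag{4.7}$$
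whenever the right-hand side is at most $1$.

Because of the delay, the factor $\nu^{-M}$ is incurred only $i_*=\lceil T/d\rceil$ times. Put
$$\vartheta_0=\frac{\gamma}{2(Mi_*+3)}.$$
Then
$$(2C_1\nu^{-M})^{i_*}\epsilon_0\le(2C_1)^{i_*}\delta^{k+\gamma/2},$$
which is at most $1$ for small $\delta$. Induction on $i\le i_*$ shows that (4.7) applies for $t\le\min(id,t_{n+1})$, and that its left-hand side is at most $(2C_1\nu^{-M})^i\epsilon_0$ there.

In particular $e_M(t_{n+1})\le1$, which closes the induction on $n$. We conclude that
$$e_M(T)+\|K_h-K\|_{C^M[0,T]}\lesssim\delta^{k+\gamma/2}.$$
Since $\Psi$ depends smoothly on $(s,\dot s)$, this proves (4.4).

Finally, (2.6) gives $\sup_t\|y\circ\Theta-y[s_h]\|_E\lesssim e_M(T)$. Theorem 3.1, applied to $s_h$, bounds $y[s_h]-y_h$. This proves (4.5). ∎

## 5. Time-stepping algorithm

Set $s_h(0)=s_0$ and $y_h(0)=y_{h,t}(0^-)=0$. For $n=1,\dots,N$:

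1. Evaluate $K_h$ on $I_n$ from (4.3), using the solution already computed.
2. Solve the scalar equation (4.2) on $I_n$.
3. Form $U_n$ and the enrichments (2.1) for the motion $s_h$.
4. Solve the linear system (3.2) for $v\in V_n$, and set $y_h=y_h(t_{n-1})+v-v(t_{n-1})$ on $I_n$.

For a prescribed motion, steps 1 and 2 are omitted. The tip contributes $(k+2)(k+1)^2$ unknowns per step. The frozen enrichments enter only the right-hand side.

The analysis assumes that the integrals and the scalar equation are evaluated exactly. We have not studied conditioning, and we report no computations. The exponent $\vartheta_0$ supplied by the proof is small, so Theorem 4.1 is an asymptotic statement and gives no practical filter width. Plane elasticity, curved paths and the unrounded Griffith threshold are not covered.
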